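# Efficient Stagewise Estimation of the Copulas of Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula models are usually fitted in stages, with the margins and the copula treated separately. When both depend on the state of a hidden Markov chain, the EIFM algorithm of Zimmerman, Craiu and Leos-Barajas runs these stages with posterior probabilities in place of the missing labels. We prove that this can fail for every sufficiently regular non-Gaussian copula with normal margins: for a suitable second state, all stable fixed points of the algorithm stay away from the truth. We then give a stagewise procedure that needs no starting value and no likelihood. It estimates the transition matrix, the margins and the copulas jointly at rate $\sqrt T$, whether each state is parametric, has unknown margins, or is completely unspecified. It attains the efficiency bound in all three cases, under one extra condition in the second. In particular, each hidden state has an efficient empirical copula that can be computed without labels.

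## 1 Introduction

A hidden Markov model (HMM) explains a time series through a few unobserved regimes. With multivariate observations, the regimes may differ in the behaviour of each coordinate and in the dependence between coordinates. Copulas describe these two features separately.

For independent data, inference separates in the same way. The method of inference functions for margins (IFM) of Joe and Xu (1996) fits each margin and then the copula. The margins can also be left unspecified, and the empirical copula can be inspected before any family is chosen. In an HMM, all of these tools appear to need the state labels.

Zimmerman, Craiu and Leos-Barajas (2022), henceforth ZCL, replace the labels by posterior probabilities and iterate. They call this the EIFM algorithm. Similar stagewise M-steps are used by Stöber and Czado (2012) and Foroni et al. (2023). ZCL show that EIFM converges locally to any fixed point that meets a spectral radius condition. Using Jensen (2011), they also give conditions under which some fixed point is consistent. Whether the two results concern the same fixed point is left open. Their margins are parametric, nonparametric margins are proposed as future work, and the copula families in their application are selected from labelled data.

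Several results bear on these questions. Nonparametric HMMs are identifiable (Gassiat et al., 2016; Alexandrovich et al., 2016). Spectral methods estimate them (Anandkumar et al., 2012), and Bonhomme et al. (2016, 2017) express state-specific means as weighted means of the observations. Such estimators are generally inefficient. Tran et al. (2016) improve them within a class of moment estimators. In parametric HMMs, a Newton step on the full likelihood gives efficiency (Bickel and Ritov, 1996; Mattila et al., 2017).

The closest work is that of Moss and Rousseau (2022), who build on Gassiat et al. (2018). They estimate the transition matrix of a nonparametric HMM efficiently, using a partition that is refined at a sufficiently slow, unspecified rate. Their efficiency theorem does not cover the state-dependent distributions. Efficient copula estimation with unknown margins is known when there are no hidden states (Chen et al., 2006, 2009). The rank methods of Nasri et al. (2020) use margins common to all regimes.

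We prove two theorems. The first shows that the gap in the theory of EIFM cannot be closed, because the truth can be unstable for every analytic non-Gaussian copula. The second, our main result, shows that a different stagewise procedure loses no information at all. It uses spectral weights, fits margins and copulas separately, and ends with one linear regression on lack-of-fit residuals. To our knowledge, it gives the first efficient estimators of the state-dependent distribution functions and copulas of a nonparametric HMM, and of copula parameters under unknown state-specific margins.

Reaching efficiency through a growing, regularised set of moment restrictions is a classical idea (Chamberlain, 1987; Carrasco and Florens, 2000). The work here lies in showing that our explicit residuals exhaust the information in the hidden model, and in controlling the estimator as a process.

Section 2 sets out the model. Section 3 presents the failure of EIFM and the new algorithm, which is analysed in Section 4. Section 5 gives applications and Section 6 discusses limitations. The Appendix contains the regularity conditions and the remaining proofs.

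## 2 A Copula-Based HMM with Unknown Components

### 2.1 The General Model

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain on $\{1,\dots,K\}$, with $K\ge2$ known, transition matrix $\Gamma=(\gamma_{jk})$ and stationary law $\nu$. Given the chain, the vectors $Y_t\in\mathbb R^d$, $d\ge2$, are independent with laws $H_{X_t}$. We observe $Y_{1:T}$.

We use one symbol for a measure and its distribution function, and write
$$H_k(y)=C_k(F_k(y)),\qquad F_k(y)=(F_{k,1}(y_1),\dots,F_{k,d}(y_d)),\qquad y\in\mathcal Y=[-\infty,\infty]^d .$$
Each state is modelled in one of three ways, and the types may be mixed.

- **Type N.** $H_k$ is unrestricted.
- **Type S.** $C_k=C_k(\cdot\mid\theta_k)$, and the margins are unrestricted.
- **Type P.** $C_k=C_k(\cdot\mid\theta_k)$ and $F_{k,i}=F_{k,i}(\cdot\,;\lambda_{k,i})$. This is the model of ZCL.

Let $\beta_k$ collect the finite-dimensional parameters of state $k$, and let $\beta\in\mathbb R^q$ collect all of them. The target is
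$$\vartheta=(\Gamma,\beta,H_1,\dots,H_K)\in\mathbb R^{K^2+q}\times\ell^\infty(\mathcal Y)^K .$$
Put $\mu=\sum_kH_k$ and $p_k=dH_k/d\mu$, and let $1_y$ be the indicator of $\{x:x\le y\}$. A *cylinder* of length $L$ is an event $B=\{Y_1\le y^1,\dots,Y_L\le y^L\}$. With $D(y)=\operatorname{diag}(H_k(y))$, its probability is
$$P(B;\Gamma,H)=\nu^\top D(y^1)\,\Gamma D(y^2)\cdots\Gamma D(y^L)\mathbf 1 .\tag{1}$$
Points and cylinders are *rational* if all their coordinates lie in $\mathbb Q\cup\{\infty\}$.

### 2.2 The Meaning of Efficiency

A *path* is a curve $\vartheta_\epsilon=(\Gamma+\epsilon G,\ \beta+\epsilon\dot\beta,\ H_{1,\epsilon},\dots,H_{K,\epsilon})$ in the model such that each $H_{k,\epsilon}$ is differentiable in quadratic mean at $0$, with score $a_k$. Its *direction* is $\delta=(G,b)$, where $b_k=a_kp_k$. Directions lie in the Hilbert space
$$\mathcal D=\Big\{(G,b):\ G\mathbf 1=0,\ b_k\in L^2(\mu),\ \textstyle\int b_k\,d\mu=0\Big\}.$$

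An estimator is *regular* if $\sqrt T(\hat\vartheta-\vartheta_{1/\sqrt T})$ has the same tight limit law under $\vartheta_{1/\sqrt T}$ for every path. A regular estimator with Gaussian limit $\mathbb Z$ is *efficient* if the limit of every regular estimator is distributed as $\mathbb Z$ plus an independent term.

A *local function* of range $L$ is a square-integrable function of $L$ consecutive observations. Let $f_t$ be its shift by $t$, and define
$$\mathbb G_Tf=T^{-1/2}\sum_{t=1}^T(f_t-\mathbb Ef),\qquad \langle f,g\rangle=\sum_{t\in\mathbb Z}\operatorname{Cov}(f_0,g_t).\tag{2}$$
Let $\mathcal H$ be the Hilbert space generated by the local functions under $\langle\cdot,\cdot\rangle$.

For $\xi\in\mathcal H$, we write $Z_T\simeq\xi$ if there are local functions $f^{(m)}\to\xi$ such that $Z_T-\mathbb G_Tf^{(m)}\to0$ in probability, as $T\to\infty$ and then $m\to\infty$. By the central limit theorem for local functions, finitely many such sequences are jointly asymptotically normal, with covariances $\langle\xi,\xi'\rangle$.

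## 3 Parameter Estimation

### 3.1 Pitfalls of Posterior Weights

Suppose all states have type P, and put $\eta=(\Gamma,\beta)$. One EIFM sweep computes the weights $\mathbb P_\eta(X_t=k\mid Y_{1:T})$ and updates $\Gamma$ as in the Baum–Welch algorithm. It then solves the weighted marginal score equations, followed by the weighted copula score equations. We hold fixed the initial distribution, which cannot be estimated consistently.

We say that EIFM is *unstable at* $\eta_0$ if $\eta_0$ has a neighbourhood $\mathcal U$ with the following property. With probability tending to one under $\eta_0$, the Jacobian of the sweep has a real eigenvalue greater than one at every fixed point in $\mathcal U$. Every fixed point that meets the spectral radius condition of ZCL then lies outside $\mathcal U$, so it is not consistent.

Call a one-parameter copula family *smooth* if it has positive Fisher information and
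$$(z,\theta)\mapsto\log c(\Phi(z_1),\dots,\Phi(z_d)\mid\theta)$$
is $C^\infty$, with derivatives of orders one to three bounded by a polynomial in $z$, locally uniformly in $\theta$. Here $\Phi$ is the standard normal distribution function, with density $\varphi$. Call the family *analytic* if this map is also real analytic. The bivariate Frank family and the Clayton family with $\theta>0$ are analytic.

**Theorem 3.1.** *Let $K=2$.*

*(a) Let state 1 have normal margins with unknown means and variances, and an analytic copula family. Fix $\beta_1$, and suppose that $C_1(\cdot\mid\theta_1)$ is not a Gaussian copula. Then there is a model for state 2, with margins of the same kind and a smooth copula family, for which EIFM is unstable on an open set of parameters. This set contains a point with the given $\beta_1$.*

*(b) Let both states have bivariate Frank copulas and normal margins with unknown means and a common known variance. Then EIFM is unstable on a nonempty open set of parameters.*

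Independence counts as Gaussian here. The exception is natural, since EIFM coincides with the Baum–Welch algorithm when all states are bivariate normal. Part (b) concerns the family used in the simulations of ZCL. The proof also shows that damping the updates with any positive step sizes leaves the instability in place.

### 3.2 A Calibrated Algorithm

A posterior weight for time $t$ depends on $Y_t$, so an error in the weight distorts the distribution being fitted. We start instead from weights built from $Y_{t-1}$ and $Y_{t+1}$, following Anandkumar et al. (2012) and Bonhomme et al. (2016, 2017).

Let $f_0,\dots,f_K$ be rational linear combinations of indicators $1_y$ with $y$ rational. Put $\mathbf f=(f_1,\dots,f_K)^\top$ and $O=(\int f_j\,dH_k)_{1\le j,k\le K}$. Conditional independence gives
$$E(g):=\mathbb E[\mathbf f(Y_{-1})\,g(Y_0)\,\mathbf f(Y_1)^\top]=O\operatorname{diag}(\nu)\,\Gamma\operatorname{diag}\Big(\int g\,dH_k\Big)\Gamma O^\top ,\tag{3}$$
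and also $E_0:=\mathbb E[\mathbf f(Y_0)\mathbf f(Y_1)^\top]=O\operatorname{diag}(\nu)\Gamma O^\top$.

Call $(f_0,\mathbf f)$ *admissible* if $O$ is invertible and the numbers $\int f_0\,dH_k$ are distinct. When $\Gamma$ is invertible, this is equivalent to $\Delta\ne0$, where $\Delta$ is $\det E(1)$ times the discriminant of the characteristic polynomial of $E(f_0)\operatorname{adj}E(1)$.

For an admissible pair, let $\Pi_k$ be the spectral projector of $E(f_0)E(1)^{-1}$ for its $k$th smallest eigenvalue, and put $W_k=E(1)^{-1}\Pi_k$. We label the states in this order, and the modelling assumptions refer to these labels. By (3), $\int g\,dH_k=\operatorname{tr}\{W_kE(g)\}$.

Choose $N=N_T\to\infty$ with $\log N/\log T\to0$, for example $N=\lceil\log^2T\rceil$. Tildes denote sample versions.

**Step 1 (weights).** Enumerate all pairs $(f_0,\mathbf f)$. Among the first $T$, take the first with $|\tilde\Delta|>T^{-1/4}$. Set
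$$\tilde w_{k,t}=\mathbf f(Y_{t+1})^\top\tilde W_k\,\mathbf f(Y_{t-1}),\qquad \tilde H_k(y)=\frac1{T-2}\sum_{t=2}^{T-1}\tilde w_{k,t}\,1_y(Y_t).\tag{4}$$
This is a signed measure of mass one, with margins $\tilde F_{k,i}$. Compute $\tilde O$ from the $\tilde H_k$. Obtain $\tilde\Gamma$ by normalising the rows of $\tilde O^{-1}\tilde E_0\tilde O^{-\top}$.

**Step 2 (separate fits).** For each parametric margin, minimise $\|\tilde F_{k,i}-F_{k,i}(\cdot\,;\lambda)\|_\infty$. For each parametric copula, minimise $\sup_y|\tilde H_k(y)-C_k(\tilde F_k(y)\mid\theta)|$, with the $\tilde F_{k,i}$ clipped to $[0,1]$. Minimising to within $T^{-1/2}$ is enough. This gives $\tilde\beta$.

**Step 3 (calibration).**

*Step 3a.* Let $\omega(u)=\exp[-\sum_i\{u_i(1-u_i)\}^{-1}]$ on $(0,1)^d$, and $\omega=0$ elsewhere. For rational $B$ and $y$, form the residuals
$$\text{(sample frequency of }B)-P(B;\tilde\Gamma,\tilde H),\tag{R1}$$
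$$\omega(\tilde F_k(y))\,\{\tilde H_k(y)-C_k(\tilde F_k(y)\mid\theta_k)\}\qquad\text{for $k$ of type S},\tag{R2}$$
$$\tilde H_k(y)-H_k(y;\beta_k)\qquad\text{for $k$ of type P}.\tag{R3}$$
Enumerate them as $R_1(\beta),R_2(\beta),\dots$, so that any cylinder in $R_l$ has length at most $l$. Let $R(\beta)$ be the vector of the first $N$.

*Step 3b.* Each $\tilde\gamma_{jk}$, $\tilde H_k(y)$ and $R_l(\beta)$ is a smooth function of finitely many cylinder frequencies. Its *influence function* is the linear combination of cylinder indicators whose coefficients are the partial derivatives at the true values. Let $r_l$ be the influence function of $R_l$, and let $J$ have rows $J_l^\top=\partial R_l/\partial\beta^\top$, evaluated at the true values.

By (1), $J$ and all inner products between influence functions are explicit functions of $(\Gamma,H,\beta)$. Substituting $(\tilde\Gamma,\tilde H,\tilde\beta)$ gives $\tilde J$ and a quadratic form $\|\cdot\|^2_\sim$.

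*Step 3c.* Let $\chi$ be a coordinate of $\vartheta$. If $\chi$ is $\gamma_{jk}$ or $H_k(y)$, let $\psi$ be the influence function of $\tilde\chi$ and put $e=0$. If $\chi$ is a coordinate of $\beta$, put $\psi=0$ and let $e$ be the corresponding unit vector. Compute
$$\hat\alpha=\operatorname*{argmin}_{\alpha\in\mathbb R^N:\ \tilde J^\top\alpha=e}\Big\{\|\psi-\alpha^\top r\|_\sim^2+|\alpha|^2/N\Big\},\qquad \hat\chi=\tilde\chi-\hat\alpha^\top R(\tilde\beta).\tag{5}$$

There is no constraint when $q=0$. The steps are well defined with probability tending to one, and the output may be set arbitrarily otherwise. When $e=0$, $\hat\alpha$ is linear in $\psi$. Hence $\hat H_k$ is again a signed measure of mass one on the observations, and Step 3 amounts to a correction of the weights (4).

## 4 Theoretical Results

Assumptions 1–3 are stated in Appendix A.1. Only the first is needed when all states have type N, and it involves no smoothness.

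### 4.1 Analysis of the Algorithm

In the following definitions, $\alpha$ ranges over all finitely supported sequences. Put
$$\mathcal R=\{\alpha^\top r: J^\top\alpha=0\}\subset\mathcal H .$$
Let $\psi^*_\chi$ be the element of least norm in the closure of $\{\psi-\alpha^\top r:J^\top\alpha=e\}$. This set is a translate of $\mathcal R$, so $\psi^*_\chi\in\mathcal R^\perp$.

**Proposition 4.1.** *Under Assumptions 1 and 2, $\sqrt T(\hat\chi-\chi)\simeq\psi^*_\chi$ for every coordinate $\chi$, and the minimum in (5) converges in probability to $\|\psi^*_\chi\|^2$. Moreover, $\sqrt T(\hat H_k-H_k)$ is asymptotically uniformly equicontinuous for the totally bounded semimetric $\varrho(y,y')=\|1_y-1_{y'}\|_{L^2(\mu)}$.*

The proof uses nothing about Step 2 except $\tilde\beta-\beta=O_P(T^{-1/2})$. Any other stagewise fit with this rate can be substituted.

### 4.2 Analysis of the Estimator

For $\delta=(G,b)\in\mathcal D$, let $\dot P(B;\delta)$ be the derivative of (1) along $(\Gamma+\epsilon G,\ H_k+\epsilon b_k\mu)$ at $\epsilon=0$.

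**Proposition 4.2.** *Under Assumption 1, there is a bounded linear map $S:\mathcal D\to\mathcal H$ such that*
$$\langle S\delta,1_B\rangle=\dot P(B;\delta)\quad\text{for every cylinder }B.\tag{6}$$
*For a path with direction $\delta$, the log-likelihood ratio $\Lambda_T$ of $\vartheta_{1/\sqrt T}$ against $\vartheta$, based on $Y_{1:T}$, satisfies $\Lambda_T+\frac12\|S\delta\|^2\simeq S\delta$.*

Local asymptotic normality for bounded scores is known (Bickel and Ritov, 1996; Moss and Rousseau, 2022). What we need in addition is that $S$ is bounded in the norm of $L^2(\mu)$. The next result says that the residuals miss no restriction of the model.

**Proposition 4.3.** *Under Assumptions 1–3, there is a linear space $\mathcal D_0$ of directions of paths such that $\mathcal R^\perp$ is contained in the closure of $S(\mathcal D_0)$.*

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold.*

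*(a) The estimator $\hat\vartheta$ is regular, and $\sqrt T(\hat\vartheta-\vartheta)$ converges weakly in $\mathbb R^{K^2+q}\times\ell^\infty(\mathcal Y)^K$ to a tight centred Gaussian element $\mathbb Z$. The minimum in (5) consistently estimates the variance of the corresponding coordinate of $\mathbb Z$.*

*(b) If Assumption 3 holds for each state of type S, then $\hat\vartheta$ is efficient. In particular, it is efficient whenever all states have type N or P.*

*Proof.* Proposition 4.1 gives weak convergence, with covariances $\langle\psi^*_\chi,\psi^*_{\chi'}\rangle$, and the variance estimate.

Take a path with direction $\delta$ and parameter derivative $\dot\beta$. Evaluate Steps 1 and 3a at the cylinder probabilities of $\vartheta_\epsilon$, keeping the same admissible pair. For small $\epsilon$, Step 1 returns the true values and each residual vanishes. Differentiating these identities and using (6) gives
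$$\langle S\delta,\psi\rangle+e^\top\dot\beta=\dot\chi,\qquad \langle S\delta,r_l\rangle+J_l^\top\dot\beta=0 ,$$
where $\dot\chi$ is the derivative of $\chi$ along the path. Thus $\langle S\delta,\psi-\alpha^\top r\rangle=\dot\chi$ whenever $J^\top\alpha=e$. Passing to the limit,
$$\langle S\delta,\psi^*_\chi\rangle=\dot\chi .\tag{7}$$
Differentiability in quadratic mean makes the derivative of $H_{k,\epsilon}(y)$ uniform in $y$. Proposition 4.2, contiguity and Le Cam's third lemma now give regularity.

For (b), we use the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2). It applies to a locally asymptotically normal family indexed by a linear subspace of a Hilbert space, and to a parameter with a bounded linear derivative. It states that every regular limit is a Gaussian element plus an independent term. The covariances of that Gaussian element are the inner products of the representers of the derivative in the closure of the subspace.

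We apply this to $S(\mathcal D_0)$. The derivative is bounded by (7), since $\sup_\chi\|\psi^*_\chi\|<\infty$. By Proposition 4.3, each $\psi^*_\chi$ lies in the closure of $S(\mathcal D_0)$, so it is the representer. The Gaussian element therefore has the law of $\mathbb Z$. ∎

## 5 Applications

### 5.1 The Empirical Copula of a Hidden State

Define
$$\hat C_k(u)=\hat H_k\big(\hat F_{k,1}^-(u_1),\dots,\hat F_{k,d}^-(u_d)\big),\qquad \hat F^-_{k,i}(u)=\inf\{y:\hat F_{k,i}(y)\ge u\}.$$

**Corollary 5.1.** *Let all states have type N, and let Assumption 1 hold. Suppose that each $\partial_iC_k$ exists and is continuous on $\{u\in[0,1]^d:0<u_i<1\}$. Then the limit of $\sqrt T(\hat H_k-H_k)$ has the form $\mathbb B\circ F_k$ with $\mathbb B$ continuous, and*
$$\sqrt T\{\hat C_k(u)-C_k(u)\}\ \rightsquigarrow\ \mathbb B(u)-\sum_{i=1}^d\partial_iC_k(u)\,\mathbb B(1,\dots,u_i,\dots,1)$$
*in $\ell^\infty([0,1]^d)$, where the $i$th summand is zero if $u_i\in\{0,1\}$. The estimator $\hat C_k$ is efficient.*

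The smoothness condition is the one that Segers (2012) uses for an observed sample. Copula families can therefore be compared state by state without labels. If exactly one of finitely many families has $C_k$ in its uniform closure, then it is the family nearest to $\hat C_k$ with probability tending to one.

### 5.2 Frank and Clayton States

Consider bivariate Frank states with unknown margins. Assumptions 2 and 3(b) hold. Thus Assumption 1 alone gives efficient estimation of the transition matrix, the copula parameters and all margins. This includes the models in Theorem 3.1(b) with $\det\Gamma\ne0$, where EIFM is unstable even though it is given the correct marginal family.

The Clayton–Frank model with normal margins, which ZCL fit to occupancy data, has type P. Under Assumption 1, the calibrated estimator has the inverse Fisher information as its asymptotic covariance. It therefore matches maximum likelihood without optimising margins and copulas together.

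## 6 Discussion

Stagewise copula inference remains possible when the labels are hidden, and it need not lose information. Posterior weights do not guarantee this. Calibrated weights do, and serial dependence is what makes them available, through the invertibility of $\Gamma$.

The results have limits. Theorem 4.1 is asymptotic and takes $K$ as known. We report no simulations, and we expect the weights to be noisy when $\Gamma$ is nearly singular. For states of type S outside Assumption 3, we prove regularity and asymptotic normality but not efficiency. The open sets in Theorem 3.1 involve a rare state and weak serial dependence, so we do not claim that EIFM fails at the parameter values simulated by ZCL.

## A Appendix

Throughout, $M$ denotes a finite constant that may change from line to line.

### A.1 Regularity Conditions for Theorem 4.1

**Assumption 1.** $\Gamma$ is invertible and has positive entries. The $H_k$ are linearly independent and mutually absolutely continuous, and their margins are continuous.

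**Assumption 2.** The true $\beta$ is an interior point. Each parametric copula satisfies
$$\|C_k(\cdot\mid\theta)-C_k(\cdot\mid\theta_k)\|_\infty\ge M^{-1}\min(|\theta-\theta_k|,1),$$
and each parametric margin satisfies the analogous bound. In addition:

- For type P, the family $H_k(\cdot\,;\beta_k)$ is differentiable in quadratic mean. Its first two derivatives in $\beta_k$ are bounded near the truth, uniformly in $y$.
- For type S, the copula family is differentiable in quadratic mean. For $\theta$ near $\theta_k$ and $u\in(0,1)^d$, $C_k(u\mid\theta)$ is $C^2$ in $(u,\theta)$, with derivatives bounded by a multiple of a power of $\prod_i\{u_i(1-u_i)\}^{-1}$. The true density $c_k$ is positive and $C^1$ on $(0,1)^d$, and for $U\sim C_k$,
$$\mathbb E[\{\partial_i\log c_k(U)\}^2\mid U_i=u]\le M\{u(1-u)\}^{-2}.\tag{8}$$

**Assumption 3.** For each state $k$ of type S, one of the following holds:

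- (a) $F_{j,i}\le MF_{k,i}$ as measures, for all $j$ and $i$;
- (b) $d=2$ and $\nabla\log c_k$ is bounded.

Conditions such as (8) are standard (Bickel et al., 1993, Section 4.7). Assumption 3(a) restricts only the margins. It holds for common margins, and for location-scale $t$ margins with common degrees of freedom. Assumption 3(b) restricts only the copula.

### A.2 Proofs

We first collect some consequences of mixing. For $f_t=f(X_{t-1},X_t,Y_t)$, the *envelope* is $f^*(y)=\max_{j,k}|f(j,k,y)|$. Definition (2) also applies to such functions.

**Lemma A.1.** *Suppose that $\Gamma$ has positive entries. There is $\rho<1$, depending only on its smallest entry, such that the following hold.*

*(a) If $f$ is local of range $L$, then $\|f\|^2$ and $\operatorname{Var}\mathbb G_Tf$ are at most $ML\,\mathbb Ef^2$, and they differ by at most $ML^2\,\mathbb Ef^2/T$. For $n\ge3$, the $n$th cumulant of $\mathbb G_Tf$ is at most $M_nL^{n-1}\|f\|_\infty^nT^{1-n/2}$ in absolute value.*

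*(b) Given $Y_{1:T}$, a joint cumulant of $n$ variables of the form $f(X_{t-1},X_t,Y_t)$ is bounded by $M_n\rho^m$ times the product of their envelopes. Here $m$ is the largest gap between consecutive time indices.*

*(c) If $f^*,g^*\in L^2(\mu)$, then $\bar f^L=\mathbb E[f_0\mid Y_{-L:L}]$ converges in $\mathcal H$ to some $\bar f$, and*
$$T^{-1/2}\sum_t\{\mathbb E[f_t\mid Y_{1:T}]-\mathbb Ef_0\}\simeq\bar f,$$
$$T^{-1}\operatorname{Cov}\Big(\sum_tf_t,\sum_tg_t\ \Big|\ Y_{1:T}\Big)\to\langle f,g\rangle-\langle\bar f,\bar g\rangle\quad\text{in }L^1 .$$
*The approximation by $\mathbb G_T\bar f^L$ in the first statement holds in $L^2$.*

*Proof.* Given any set of observations, $X$ is a Markov chain whose forward and backward kernels have Dobrushin coefficient at most some $\rho<1$ (Cappé et al., 2005, Section 4.3). Mixed moments therefore factorise across a gap of length $m$, up to an error of order $\rho^m$. Cumulants vanish under exact factorisation, which gives (b).

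For local functions the gap is shortened by $L$. The covariance at lag $m$ is at most $M\rho^{(m-L)_+}\mathbb Ef^2$, and a joint cumulant is at most $M_n\rho^{(m-L)_+}\|f\|_\infty^n$. There are $O(T(1+m)^{n-2})$ tuples of $n$ times with largest gap $m$. Summing gives (a).

The same contraction shows that the observations outside $[-L,L]$ change the conditional law of $(X_{-1},X_0)$ by $O(\rho^L)$. Hence $|\bar f^{L+1}-\bar f^L|\le M\rho^Lf^*(Y_0)$. By (a), these increments are summable in $\mathcal H$, and their images under $\mathbb G_T$ are summable in $L^2$, uniformly in $T$. Conditioning on $Y_{\mathbb Z}$ instead of $Y_{1:T}$ changes $\sum_t\mathbb E[f_t\mid Y_{1:T}]$ by $O(1)$ in $L^2$. This proves the first statement of (c).

The same replacement, together with (b) and the ergodic theorem, shows that the normalised conditional covariance converges in $L^1$ to $\sum_t\mathbb E\operatorname{Cov}(f_0,g_t\mid Y_{\mathbb Z})$. The law of total covariance identifies the limit. ∎

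**Proof of Proposition 4.1.** Write $Z\lesssim T^{-a}$ if $|Z|=O_P(N^MT^{-a})$. Every fixed power of $N$ is $T^{o(1)}$. Incomplete windows at the ends of the sample contribute terms $\lesssim T^{-1}$, which we absorb into the remainders.

*The initial estimates.* By linear independence, the vectors $(H_k(y))_k$ with $y$ rational span $\mathbb R^K$. So an admissible pair exists. Since $\tilde\Delta-\Delta=O_P(T^{-1/2})$ for each pair, Step 1 selects the first admissible pair with probability tending to one.

The empirical process of a stationary, geometrically $\beta$-mixing sequence over a bounded VC class converges weakly to a Gaussian process with $L^2$-uniformly continuous paths (Arcones and Yu, 1994). This applies to $y\mapsto\tilde E(1_y)$. Also, $\tilde W_k$ is a smooth function of finitely many cylinder frequencies. Let $\dot W_k$ be its influence function, and put
$$\psi_k(g)=\mathbf f(Y_1)^\top W_k\mathbf f(Y_{-1})\,g(Y_0)+\operatorname{tr}\{\dot W_kE(g)\}.$$
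Then
$$\|\psi_k(g)\|\le M\|g\|_{L^2(\mu)},\qquad \psi_k(1)=0,\tag{9}$$
where the second identity follows from $\operatorname{tr}\{W_kE(1)\}\equiv1$. Since $\tilde H_k(y)=\operatorname{tr}\{\tilde W_k\tilde E(1_y)\}$,
$$\sqrt T\{\tilde H_k(y)-H_k(y)\}=\mathbb G_T\psi_k(1_y)+O_P(T^{-1/2})$$
uniformly in $y$. The leading process is bounded in probability and asymptotically equicontinuous. The matrix $\tilde\Gamma$ has an expansion with a remainder of the same order.

Copulas are Lipschitz in each coordinate with constant one. The criteria in Step 2 are therefore uniformly within $O_P(T^{-1/2})$ of the distances in Assumption 2. Hence $\tilde\beta-\beta=O_P(T^{-1/2})$.

*The residuals.* For a cylinder of length $O(N)$, formula (1) has $O(N)$ factors. Each has maximal row sum at most one and is estimated with error $O_P(T^{-1/2})$, uniformly over cylinders. Expanding the product leaves a second-order remainder $\lesssim T^{-1}$.

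By Assumption 2, the functions defining (R2) and (R3) have uniformly bounded first and second derivatives. In (R2), the factor $\omega$ absorbs the growth at the boundary. Consequently
$$R(\tilde\beta)-T^{-1/2}\mathbb G_Tr-J(\tilde\beta-\beta)\lesssim T^{-1},\qquad \tilde J-J\lesssim T^{-1/2}.\tag{10}$$
Each $r_l$ is a combination of cylinder indicators of length at most $l+2$. The absolute values of its coefficients sum to $O(l)$, and their estimates have total error $\lesssim T^{-1/2}$.

For two such cylinders, $\langle1_B,1_{B'}\rangle$ has $O(N)$ terms in which the windows overlap. These are given by (1), because an intersection of overlapping cylinders is a cylinder. The two remaining tails are geometric series. Their sums are products like (1), with one extra factor $(I-\Gamma+\mathbf 1\nu^\top)^{-1}-\mathbf 1\nu^\top$. It follows that $\Sigma=\langle r,r^\top\rangle$, $\sigma=\langle r,\psi\rangle$ and $\|\psi\|^2$ are estimated with error $\lesssim T^{-1/2}$, uniformly in $\chi$.

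*The coefficients.* Suppose that $J_l^\top\dot\beta=0$ for all $l$. By differentiability in quadratic mean, each parametric $H_k$ of type P and each parametric $C_k$ of type S then moves by $o(\epsilon)$ in supremum norm along $\beta+\epsilon\dot\beta$. The lower bounds in Assumption 2 force $\dot\beta=0$. So the least eigenvalue of $J^\top J$ is bounded away from zero for large $N$.

With $\Omega=(\Sigma+I/N)^{-1}$, the population version of (5) is solved by
$$\alpha_N=\Omega\sigma+\Omega J(J^\top\Omega J)^{-1}(e-J^\top\Omega\sigma).$$
Here $\|\Omega\|\le N$ and $J^\top\Omega J\succeq J^\top J/(\|\Sigma\|+1)$. Every matrix in this formula thus has norm $O(N^M)$. Hence (5) is strictly convex with probability tending to one, and $\hat\alpha-\alpha_N\lesssim T^{-1/2}$. The two minimal values also differ by $\lesssim T^{-1/2}$.

Put $\psi_N=\psi-\alpha_N^\top r$ and insert (10) into (5). The constraint cancels $\tilde\beta-\beta$, and we obtain
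$$\sup_\chi\big|\sqrt T(\hat\chi-\chi)-\mathbb G_T\psi_N\big|\lesssim T^{-1/2}.\tag{11}$$

*The limit.* For each fixed feasible $\alpha$, the penalty $|\alpha|^2/N$ tends to zero. The population minimum therefore tends to $\|\psi^*_\chi\|^2$, and
$$\|\psi_N-\psi^*_\chi\|^2=\|\psi_N\|^2-\|\psi^*_\chi\|^2\to0 .$$
For a fixed local $f$, Lemma A.1(a) gives $\operatorname{Var}\mathbb G_T(\psi_N-f)=\|\psi_N-f\|^2+O(N^M/T)$. With (11), this proves $\sqrt T(\hat\chi-\chi)\simeq\psi^*_\chi$.

*Equicontinuity.* When $e=0$, $\alpha_N$ is linear in $\psi$. Comparison with $\alpha=0$ gives
$$\|\alpha_N^\top r\|\le2\|\psi\|,\qquad |\alpha_N|\le\sqrt N\,\|\psi\|,\qquad \|\alpha_N^\top r\|_\infty\le MN^M\|\psi\| .$$
By Lemma A.1(a), the $n$th cumulant of $\mathbb G_T(\alpha_N^\top r)$ is at most $M_n\|\psi\|^n$, uniformly in $T$. The same holds for its even moments.

Take $\psi=\psi_k(1_y-1_{y'})$. By (9), the correction process has increments bounded in $L^{4d}$ by $M\varrho(y,y')$. The covering numbers of $(\mathcal Y,\varrho)$ are $O(\epsilon^{-2d})$, and their $4d$th root is integrable at zero. The chaining inequality (van der Vaart and Wellner, 1996, Theorem 2.2.4) gives asymptotic equicontinuity of the correction. The process $\mathbb G_T\psi_k(1_y)$ has the same property, and (11) finishes the proof. ∎

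**Proof of Proposition 4.2.** Suppose first that each $a_k=b_k/p_k$ is bounded. Such directions are dense in $\mathcal D$, because $p_k>0$. Put
$$s_t=s_t'+s_t'',\qquad s_t'=G_{X_{t-1}X_t}/\gamma_{X_{t-1}X_t},\qquad s_t''=a_{X_t}(Y_t),$$
and define $S\delta=\bar s$.

Let $q^L_k=\mathbb P(X_0=k\mid Y_t,\ 0<|t|\le L)$. Then $q_k^L\ge\min_{j,j'}\gamma_{jj'}^2$ and $|q_k^{L+1}-q_k^L|\le M\rho^L$. Bayes' rule gives
$$\mathbb E[s_0''\mid Y_{-L:L}]=\frac{\sum_kq_k^Lb_k(Y_0)}{\sum_kq_k^Lp_k(Y_0)} .$$
The denominator is bounded below, since $\sum_kp_k=1$. Thus $\bar s^1$ has $L^2$ norm at most $M\|\delta\|_{\mathcal D}$, and $\bar s^{L+1}-\bar s^L$ has $L^2$ norm at most $M\rho^L\|\delta\|_{\mathcal D}$. Lemma A.1(a) gives $\|S\delta\|\le M\|\delta\|_{\mathcal D}$. We extend $S$ to $\mathcal D$ by continuity.

Consider the curve $(\Gamma+\epsilon G,\ (1+\epsilon a_k)H_k)$. The score of $Y_{1:T}$ is $\sum_t\mathbb E[s_t\mid Y_{1:T}]+O(1)$. The sample frequency of $B$ is unbiased, so its covariance with this score equals $\dot P(B;\delta)$. Letting $T\to\infty$ and using Lemma A.1(c) gives (6). Both sides are continuous on $\mathcal D$, so (6) holds there.

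Now let $\epsilon=T^{-1/2}$. The complete-data log-likelihood ratio is
$$\Lambda^{\rm c}=\epsilon\sum_ts_t-\frac{\epsilon^2}2\sum_t\{(s_t')^2+(s_t'')^2\}+O(\epsilon),$$
and $\Lambda_T=\log\mathbb E[e^{\Lambda^{\rm c}}\mid Y_{1:T}]$. Tilt the conditional law of $X$ by $e^{z\Lambda^{\rm c}}$, with $0\le z\le1$. This only multiplies the transition and emission factors by $1+O(\epsilon)$, so Lemma A.1(b) still applies. The tilted third cumulant of $\Lambda^{\rm c}$ is therefore $O(T\epsilon^3)$. Taylor's theorem in $z$ gives
$$\Lambda_T=\mathbb E[\Lambda^{\rm c}\mid Y_{1:T}]+\tfrac12\operatorname{Var}(\Lambda^{\rm c}\mid Y_{1:T})+O(\epsilon).$$
The $s_t$ are martingale differences and $\mathbb E[s_0's_0'']=0$. Hence $\langle s,s\rangle=\mathbb E\{(s_0')^2+(s_0'')^2\}$. Lemma A.1(c) now yields $\Lambda_T+\frac12\|\bar s\|^2\simeq\bar s$.

For a general path, approximate each $a_k$ in $L^2(H_k)$ by a bounded centred $a_k'$, and keep the same $G$. Given $X$, the two complete-data laws are product measures. Subadditivity of the squared Hellinger distance bounds their total variation distance by $M\max_k\|a_k-a_k'\|_{L^2(H_k)}+o(1)$. The observed likelihood ratios are equally close in $L^1$. The logarithms of the approximating ratios have uniformly tight limits, and $S\delta'\to S\delta$. The expansion follows. ∎

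**Proof of Proposition 4.3.** We define $\mathcal D_0$ by allowing any $G$ and the following curves.

- For type N, take $(1+\epsilon a_k)H_k$ with $a_k$ bounded and centred.
- For type P, take $H_k(\cdot\,;\beta_k+\epsilon\dot\beta_k)$.
- For type S, take $\theta_k+\epsilon\dot\theta$ and the margins $F_{k,i}+\epsilon A_i\circ F_{k,i}$, with $A_i\in C_c^\infty(0,1)$.

In the last case, the root density on the scale $u=F_k(y)$ is obtained from $\sqrt{c_k(\cdot\mid\theta_k+\epsilon\dot\theta)}$ by $d$ unitary changes of variable. Each is strongly continuous in $\epsilon$, and by (8) each is differentiable when applied to $\sqrt{c_k}$. So the curve is differentiable in quadratic mean. With $s_\theta$ denoting the copula score, its score is
$$\dot\theta^\top s_\theta(u)+\sum_i\{A_i'(u_i)+A_i(u_i)\,\partial_i\log c_k(u)\}.\tag{12}$$

Let $\xi\in\mathcal R^\perp$. The functional $\alpha\mapsto\langle\xi,\alpha^\top r\rangle$ vanishes on the kernel of $J^\top$. Hence there is $\dot\beta$ such that
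$$\langle\xi,r_l\rangle+J_l^\top\dot\beta=0\quad\text{for all }l.\tag{13}$$

*The element $\xi$ comes from a direction.* By (9) and the Riesz theorem, there are $b_k\in L^2(\mu)$ of integral zero with
$$\langle\xi,\psi_k(g)\rangle=\int g\,b_k\,d\mu\quad\text{for all }g\in L^2(\mu).$$
Let $G_{jk}$ be the inner product of $\xi$ with the influence function of $\tilde\gamma_{jk}$. The rows of $\tilde\Gamma$ sum to one, so $\delta=(G,b)\in\mathcal D$.

By the chain rule, (13) for a residual (R1) says that $\langle\xi,1_B\rangle=\dot P(B;\delta)$. By (6), $\xi-S\delta$ is then orthogonal to all rational cylinder indicators. Those of length $L$ span a dense subspace of $L^2(Y_{1:L})$. By Lemma A.1(a), all of them together span a dense subspace of $\mathcal H$. Therefore $\xi=S\delta$.

Since $S$ is bounded, it remains to approximate each $b_k$ in $L^2(\mu)$ by directions of the curves above. For type N, this is the density statement used in Proposition 4.2. For type P, (13) applied to (R3) says that $b_k\mu$ has distribution function $\dot\beta_k^\top\nabla_{\beta_k}H_k$. So $b_k$ is itself such a direction.

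*States of type S.* Write $a=b_k/p_k\in L^1(H_k)$ as a function of $U=F_k(Y)$. Put $a_i=\mathbb E_{H_k}[a\mid U_i]$ and $A_i(u)=\int_0^ua_i$. Then $a_i\in L^1[0,1]$ and $A_i(0)=A_i(1)=0$. Applied to (R2), equation (13) gives
$$\int_{[0,u]}a\,c_k=\dot\theta^\top\nabla_\theta C_k(u)+\sum_iA_i(u_i)\,\partial_iC_k(u).$$
This holds on a dense subset of $(0,1)^d$, and hence everywhere in $(0,1)^d$ by continuity. Taking increments over interior rectangles gives
$$a\,c_k=\dot\theta^\top s_\theta\,c_k+\sum_i\partial_i(A_ic_k)\quad\text{almost everywhere}.$$
Thus $a$ has the form (12), with $A_i'=a_i$.

Suppose that every $a_i$ lies in $L^2[0,1]$. By (8) and Hardy's inequality,
$$\int(A_i\,\partial_i\log c_k)^2c_k\le M\int_0^1\frac{A_i(u)^2}{u^2(1-u)^2}\,du\le M\int_0^1a_i^2 .$$
Approximating each $a_i$ by centred functions in $C_c^\infty(0,1)$ therefore approximates $a$ in $L^2(H_k)$. Since $p_k\le1$, it also approximates $b_k$ in $L^2(\mu)$.

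Under Assumption 3(a), every bounded $g$ satisfies
$$\Big|\int_0^1g\,a_i\Big|=\Big|\int g(F_{k,i})\,b_k\,d\mu\Big|\le M\|g\|_{L^2[0,1]} .$$
So $a_i\in L^2[0,1]$, and the previous paragraph applies.

Under Assumption 3(b), the terms $A_i\,\partial_i\log c_k$ are bounded. Since $\int a^2p_k\,dH_k=\int b_k^2\,d\mu<\infty$, the sum $a_1(u_1)+a_2(u_2)$ lies in $L^2(p_k\,dH_k)$. Let $a_i^n$ be $a_i$ truncated to $[-n,n]$. Truncation is odd and 1-Lipschitz, so
$$|a_1^n+a_2^n|\le|a_1+a_2| .$$
By dominated convergence, $a_1^n+a_2^n\to a_1+a_2$ in $L^2(p_k\,dH_k)$. The means of the $a_i^n$ tend to zero, and after centring their primitives converge uniformly to $A_i$. Hence $b_k$ is a limit in $L^2(\mu)$ of directions of the form (12) with bounded $A_i'$. These were treated above. ∎

**Proof of Corollary 5.1.** The limit of $\sqrt T(\hat H_k-H_k)$ is uniformly $\varrho$-continuous. Since $\mu\ll H_k$, it is a continuous function of $F_k(y)$. We now drop $k$ and adapt the argument of Segers (2012) to signed measures.

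Let $H_T=H+T^{-1/2}Z_T$ be distribution functions of signed measures of mass one. Suppose that $Z_T\to B\circ F$ uniformly, with $B$ continuous. Put $B_i(u_i)=B(1,\dots,u_i,\dots,1)$, so that $B_i(0)=B_i(1)=0$.

The margins $F_{T,i}$ have jumps of size $o(T^{-1/2})$. Thus $y_i=F_{T,i}^-(u_i)$ satisfies $F_{T,i}(y_i)=u_i+o(T^{-1/2})$, and
$$v_i:=F_i(y_i)=u_i-T^{-1/2}B_i(u_i)+o(T^{-1/2})$$
uniformly in $u$. Now
$$\sqrt T\{H_T(y)-C(u)\}=Z_T(y)+\sqrt T\{C(v)-C(u)\}.$$
The first term tends uniformly to $B(u)$. The second tends uniformly to $-\sum_i\partial_iC(u)B_i(u_i)$. To see this, change one coordinate at a time. Use continuity of $\partial_iC$ when $u_i$ is away from $\{0,1\}$, and use the Lipschitz property with the smallness of $B_i$ otherwise.

The copula map is therefore Hadamard differentiable, tangentially to a space that contains the limit process and the derivatives of all paths. The delta method gives the limit, and such maps preserve efficiency (van der Vaart, 1991). ∎

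We turn to Theorem 3.1. Let $h_k$ be the Lebesgue density of state $k$. Let $\mathbf g_k$ list its marginal scores followed by its copula score, and let $\mathbf s_k=\nabla_{\beta_k}\log h_k$. Define the column vectors $v_k=(1,\mathbf g_k)$ and $w_k=(1,\mathbf s_k)$, and the block matrix $\mathbf B$ with blocks
$$\mathbf B_{jk}=\int v_jw_k^\top\,\frac{h_jh_k}{h_2},\qquad j,k\in\{1,2\}.$$
The matrix $\int\mathbf g_k\mathbf s_k^\top h_k=-\int(\partial\mathbf g_k/\partial\beta_k^\top)\,h_k$ is block triangular. Its diagonal blocks are the Fisher informations of the margins and of the copula. Thus $\det\int v_kw_k^\top h_k>0$, and in particular $\det\mathbf B_{22}>0$.

**Lemma A.2.** *Let both states have normal margins, with known or unknown variances, and smooth copula families. Suppose that $h_1^2/h_2$ has finite moments of all orders and that $\det\mathbf B<0$. Then EIFM is unstable on an open set containing a point with these values of $\beta_1$ and $\beta_2$.*

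*Proof.* Let $\phi_t$ be the complete-data estimating function of EIFM at time $t$, and let $\dot\ell_t$ be the complete-data score. The sweep sends $\eta$ to the solution $\eta'$ of $\mathbb E_\eta[\sum_t\phi_t(\eta')\mid Y_{1:T}]=0$. As in the usual calculation for EM, its Jacobian at a fixed point is $A_T^{-1}V_T$, where
$$A_T=-\frac1T\sum_t\mathbb E_\eta\Big[\frac{\partial\phi_t}{\partial\eta^\top}\ \Big|\ Y_{1:T}\Big],\qquad V_T=\frac1T\operatorname{Cov}_\eta\Big(\sum_t\phi_t,\sum_t\dot\ell_t\ \Big|\ Y_{1:T}\Big).$$

At the true parameter, $\phi_t$ and $\dot\ell_t$ are martingale differences. Lemma A.1(c) gives
$$A_T\to A=\mathbb E[\phi_0\dot\ell_0^\top],\qquad A_T-V_T\to Q=\langle\bar\phi,\bar{\dot\ell}^{\,\top}\rangle ,$$
and $\det A>0$. The initial distribution is forgotten geometrically and does not affect these limits.

The derivatives of $A_T$ and $V_T$ in $\eta$ are normalised sums of conditional cumulants of order at most three. By Lemma A.1(b) and Hölder's inequality, they are bounded near the truth by $MT^{-1}\sum_t(1+|Y_t|)^M=O_P(1)$. So if $\det Q<0$, then $\det(I-A_T^{-1}V_T)<0$ throughout a fixed neighbourhood, with probability tending to one. Since $\det(xI-A_T^{-1}V_T)\to\infty$ as $x\to\infty$, there is a real eigenvalue above one. Damping multiplies $I-A_T^{-1}V_T$ by a positive diagonal matrix, which preserves the sign of its determinant.

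The matrix $Q$ is continuous in the true parameter, being a locally uniform limit of its finite-window versions. It is thus enough to find one $\Gamma$ with $\det Q<0$.

Write $\mathbb P(X_t=1\mid X_{t-1})=\nu_1+\kappa(1\{X_{t-1}=1\}-\nu_1)$, and take $\kappa=0$. The observations are then independent with density $\bar h=\nu_1h_1+\nu_2h_2$. Put $z=\nu_1h_1/\bar h$.

The $\kappa$-components of $\bar\phi$ and $\bar{\dot\ell}$ both equal $\{z(Y_{-1})-\nu_1\}\{z(Y_0)-\nu_1\}/(\nu_1\nu_2)$. This function is orthogonal to every function of one observation. Its norm is positive, because $\det\mathbf B\ne0$ implies $h_1\ne h_2$. Up to a common rescaling of the first entry, the remaining components are
$$(z-\nu_1,\ z\mathbf g_1,\ (1-z)\mathbf g_2)\qquad\text{and}\qquad(z-\nu_1,\ z\mathbf s_1,\ (1-z)\mathbf s_2).$$
They have mean zero, so adjoining the constant $1$ to both lists does not change the determinant of their cross moments. One invertible linear map then turns the lists into $(h_1v_1,h_2v_2)/\bar h$ and $(h_1w_1,h_2w_2)/\bar h$. Hence $\det Q$ has the sign of
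$$\det\Big(\int v_jw_k^\top\,\frac{h_jh_k}{\bar h}\Big)_{j,k}.$$
As $\nu_1\to0$, this tends to $\det\mathbf B$ by dominated convergence. ∎

The next lemma is an analytic variant of the fundamental theorem of projective geometry. For $v:\mathbb R^d\to\mathbb R^n$, put $D_v(x_1,\dots,x_n)=\det[v(x_1),\dots,v(x_n)]$. In its proof, subscripts on $v$ and $w$ denote coordinates.

**Lemma A.3.** *Let $v,w:\mathbb R^d\to\mathbb R^n$ be real analytic, each with linearly independent coordinates. Suppose that $v,\partial_1v,\partial_2v$ are linearly independent at some point, and that $D_vD_w\ge0$ everywhere. Then there is an invertible matrix $L$ such that $w(y)$ and $Lv(y)$ are linearly dependent for every $y$.*

*Proof.* Choose $x_1,\dots,x_n$ so that the following hold.

1. $D_v$ and $D_w$ are nonzero at $(x_1,\dots,x_n)$.
2. For $i\ne j$, some partial derivative of $v$ at $x_j$ forms a basis together with the $v(x_l)$, $l\ne i$. The same holds for $w$.
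3. Any $n-3$ of the $v(x_l)$ form a basis together with $v,\partial_1v,\partial_2v$ at the given point.

Each single requirement can be met. Indeed, the values of $v$ span $\mathbb R^n$, as do those of $w$, and neither map has constant direction on an open set. By analyticity, each requirement holds on a dense open set, so all can be met together.

Change bases so that $v(x_j)$ and $w(x_j)$ both equal the $j$th unit vector. The inequality $D_vD_w\ge0$ is preserved. Apply it with $x_i,x_j$ replaced by $y,\,y+\epsilon\zeta$, and let $\epsilon\to0$. The linear forms $v_j\,dv_i-v_i\,dv_j$ and $w_j\,dw_i-w_i\,dw_j$ then have a nonnegative product at every $\zeta$. They are therefore linearly dependent.

Put $\omega_{ij}=d\log|v_i/v_j|$. By requirement 3 and analyticity, there is a ball on which no coordinate of $v$ or $w$ vanishes and on which $\omega_{ij},\omega_{jl}$ are independent for all distinct $i,j,l$. On this ball,
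$$d\log|w_i/w_j|=\kappa_{ij}\,\omega_{ij}$$
for smooth functions $\kappa_{ij}=\kappa_{ji}$. We have $\omega_{ij}+\omega_{jl}=\omega_{il}$, and the same identity holds for $w$. So all the $\kappa_{ij}$ equal one function $\kappa$. Exterior differentiation gives $d\kappa\wedge\omega_{ij}=0$ for two independent forms. Hence $\kappa$ is constant.

By analytic continuation,
$$v_iv_j(w_j\,dw_i-w_i\,dw_j)=\kappa\,w_iw_j(v_j\,dv_i-v_i\,dv_j)\quad\text{on }\mathbb R^d .$$
By requirement 2, there is a direction $\zeta$ in which $v_i$ and $w_i$ have nonzero derivatives $a$ and $b$ at $x_j$. Evaluate the identity at $x_j+\epsilon\zeta$ and apply it to $\zeta$. The terms of order $\epsilon$ give $ab=\kappa ab$, so $\kappa=1$.

Thus there are nonzero constants $t_i$ with $w_i\,t_jv_j=w_j\,t_iv_i$ on the ball, and hence on $\mathbb R^d$. ∎

**Lemma A.4.** *Let $h=e^\ell$ have standard normal margins and a copula from an analytic family, with copula score $s$. Put*
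$$v=\big(1,\ (y_i,\ y_i^2-1)_{i\le d},\ s\big),\qquad w=\big(1,\ (-\partial_i\ell,\ -1-y_i\partial_i\ell)_{i\le d},\ s\big).$$
*Then $h(y)\le Me^{-|y|^2/(3d)}$. If $D_vD_w\ge0$ everywhere, then $h$ is Gaussian.*

*Proof.* Since $\nabla\ell$ grows polynomially, $h\ge h(y)/2$ on a ball about $y$ whose radius is at most one and is an inverse polynomial in $|y|$. The mass of this ball is at most $1-\Phi(\max_i|y_i|-1)$. This gives the tail bound, locally uniformly in $\theta$.

The margins do not depend on $\theta$. Differentiating them gives $\mathbb E[s\mid Y_i]=0$ for each $i$. Since $s\ne0$, it follows that $s$ is not *additive*, that is, not a sum of functions of single coordinates.

Let $\mathcal Q$ be the space of additive polynomials of degree at most two. The coordinates of $v$ span $\mathcal V=\mathcal Q\oplus\mathbb Rs$. Lemma A.3 applies, because $\det\int vw^\top h>0$ and $v$ contains $1,y_1,y_2$. The first coordinate of $w$ is $1$, so $Lv=pw$ for some $p\in\mathcal V$ with no zeros. Changing the sign of $L$ if needed, take $p<0$. With $P_i=p\,\partial_i\ell$, we obtain
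$$P_i\in\mathcal V,\qquad y_iP_i\in\mathcal V,\qquad ps\in\mathcal V .$$

We claim that $P_i\in\mathcal Q$. Otherwise $P_i$ has a nonzero $s$-component, and so $(y_i-t)P_i\in\mathcal Q$ for some $t\in\mathbb R$. An additive function that vanishes on $\{y_i=t\}$ depends only on $y_i$. Then $P_i$ depends only on $y_i$, which makes $s$ additive. This contradiction proves the claim.

Suppose that some $P_i$ depends on a coordinate other than $y_i$. Then $y_iP_i$ is a nonadditive polynomial in $\mathcal V$, so $s$ is a polynomial of degree at least two. No element of $\mathcal V$ has larger degree than $s$. Hence $ps\in\mathcal V$ forces $p$ to be constant. So $\ell$ is a polynomial of degree at most three. Integrability of $e^\ell$ removes the cubic part, and $h$ is Gaussian.

In the remaining case, each $P_i$ depends only on $y_i$. Then $y_iP_i$ is additive and so lies in $\mathcal Q$. Thus $P_i$ is affine. Its slope is positive, because $p<0$ and $h$ tends to zero at both ends of every coordinate line. Therefore $p\nabla\ell$ is the gradient of a strictly convex quadratic. The level sets of this quadratic are connected, as $d\ge2$, so $\ell$ is constant on each of them.

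Hence $h$ is elliptical. The characteristic function of a spherical law is determined by one of its margins, so an elliptical law with a normal margin is Gaussian. ∎

**Proof of Theorem 3.1(a).** After rescaling, state 1 has standard normal margins. Put $n=2d+2$. By Lemma A.4, there are points $x_1,\dots,x_n$ at which $D_{v_1}D_{w_1}<0$. By continuity, we may take their first coordinates to be distinct.

Let $h_0$ be the $N(0,d\,I)$ density. Let $\mathcal E$ be the union of the cubes of half-width $r$ centred at the $x_j$. As $r\to0$,
$$(2r)^{-dn}\det\int_{\mathcal E}v_1w_1^\top\frac{h_1^2}{h_0}\ \longrightarrow\ D_{v_1}D_{w_1}\prod_{j=1}^n\frac{h_1(x_j)^2}{h_0(x_j)}<0 .\tag{14}$$
Fix a small $r$ for which the determinant is negative and the projections of the cubes on the first axis are disjoint.

Choose $\pi_{j,i}\in C_c^\infty(\mathbb R)$ with values in $[-\frac12,1]$ and mean zero under $N(0,d)$. Let it equal $1$ exactly on $[x_{j,i}-r,x_{j,i}+r]$. For small $r$, the functions $\pi_{j,1}$ can be given disjoint supports. Put $\pi(y)=\sum_j\prod_i\pi_{j,i}(y_i)$. Then $\pi\le1$, with equality exactly on $\mathcal E$.

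Let $\zeta\ne0$ be another product of $d$ centred functions in $C_c^\infty(\mathbb R)$, with support disjoint from that of $\pi$. For $0<\tau<\frac12$ and small $|\theta|$, define
$$h_2=h_0\,\{1-(1-\tau)\pi+\theta\zeta\}.$$
This is a positive density with $N(0,d)$ margins. It defines a smooth copula family, and we take $\theta_2=0$. The copula score is then $\zeta$. By the tail bound in Lemma A.4, $h_1^2/h_2$ has all moments.

Let $\tau\to0$. The ratio $\tau/\{1-(1-\tau)\pi\}$ is at most one and converges to the indicator of $\mathcal E$. So $\tau\mathbf B_{11}$ converges to the integral in (14).

The blocks $\mathbf B_{21}$ and $\mathbf B_{22}$ do not depend on $\tau$. This is because the margins of $h_2$ are fixed and $h_2=h_0$ near the support of $\zeta$.

The function $1-\pi$ is nonnegative with bounded Hessian, so $|\nabla\pi|^2\le M(1-\pi)$. This gives $|\nabla\log(h_2/h_0)|\le M\tau^{-1/2}$, and hence $\mathbf B_{12}=O(\tau^{-1/2})$. Therefore
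$$\det\mathbf B=\det\mathbf B_{22}\,\det(\mathbf B_{11}-\mathbf B_{12}\mathbf B_{22}^{-1}\mathbf B_{21})<0\tag{15}$$
for small $\tau$, and Lemma A.2 applies. ∎

**Proof of Theorem 3.1(b).** Rescale to unit variances. Give state 1 the means $(0,0)$ and state 2 the means $(-m,0)$. Then
$$\frac{h_1^2}{h_2}=e^{m^2}\varphi(y_1-m)\,\varphi(y_2)\,\frac{c(\Phi(y_1),\Phi(y_2)\mid\theta_1)^2}{c(\Phi(y_1+m),\Phi(y_2)\mid\theta_2)},$$
which has all moments. The Frank log-density is smooth on the closed square, and $c(1,u\mid\theta)=\theta e^{\theta u}/(e^\theta-1)$. With $s$ the copula score of state 1,
$$v_1=(1,\ y_1,\ y_2,\ s),\qquad w_1=(1,\ y_1-\varphi(y_1)\partial_1\log c,\ y_2-\varphi(y_2)\partial_2\log c,\ s).$$
Subtract $m$ from the second entry of both vectors, which leaves $\det\mathbf B$ unchanged. Write $y_1=m+x$, $y_2=y$ and $V=\Phi(y)-\frac12$.

Let $m\to\infty$. By dominated convergence, $e^{-m^2}\mathbf B_{11}$ tends to a positive multiple of
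$$\mathbb E_b\big[(1,\ x,\ y,\ V+s_0)^\top(1,\ x,\ y-\theta_1\varphi(y),\ V+s_0)\big].$$
Here $s_0$ is a constant and $b=2\theta_1-\theta_2$. Under $\mathbb E_b$, the variable $x$ is standard normal and independent of $y$, and $y$ has density proportional to $\varphi e^{bV}$.

Let $y_\perp$ be the residual of the linear regression of $y$ on $(1,V)$ under $\mathbb E_b$. The determinant of the last matrix is
$$\operatorname{Var}_b(V)\,\{\mathbb E_b\,y_\perp^2-\theta_1\,\upsilon(b)\},\qquad \upsilon(b)=\mathbb E_b[y_\perp\varphi(y)].\tag{16}$$

At $b=0$ we have $y_\perp=y-6V/\sqrt\pi$, which is odd, so $\upsilon(0)=0$. To differentiate $\upsilon$, replace $\varphi$ by its own regression residual. The derivatives of the regression coefficients then drop out by orthogonality. Since $\mathbb E_0[Vy_\perp]=0$, we get
$$\upsilon'(0)=\int Vy\,\varphi^2-\frac6{\sqrt\pi}\int V^2\varphi^2=\frac1{4\sqrt3\,\pi}-\frac{3\arcsin(1/3)}{2\pi^2}.$$
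The first integral equals $\frac12\int\varphi^3$, by parts. The second follows from the normal orthant formula with correlation $1/3$.

The difference is negative, because $3\arcsin(1/3)>1$ and $\pi<2\sqrt3$. Hence $\upsilon(b)>0$ for some $b<0$. Fix this $b$, choose $\theta_1$ so large that (16) is negative, and put $\theta_2=2\theta_1-b$.

The block $\mathbf B_{22}$ does not depend on $m$, and the off-diagonal blocks grow only polynomially in $m$. So (15) holds for large $m$, and Lemma A.2 applies. ∎
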